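\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\numberwithin{equation}{section}

\begin{document}

\title{A Square Root Bound and Optimal Lower Tails for the Chromatic Number of Random Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let \(G\) be a graph with chromatic number \(k\), and let \(G_p\) keep each edge of \(G\) independently with probability \(p\le 1/2\). The best known lower bound for \(\EE\chi(G_p)\) in terms of \(k\) and \(p\) alone has been \(k^{1/\lceil 1/p\rceil}\). Bukh, Krivelevich and Narayanan asked for any asymptotic improvement on \(k^{1/3}\) at \(p=0.499\). We answer their question by proving that \(\EE\chi(G_p)\ge c\sqrt{pk/\log(1/p)}\), so the exponent \(1/2\) holds for every fixed \(p\). We also prove that \(\PP(\chi(G_p)\le d)\le \exp(-cpk^2/d)\) for all \(d\) below this bound. This is optimal up to the constant \(c\) and is new even for \(p=1/2\). The proof divides the vertices into main points, which are handled by an average degree bound, and anomalies, which are controlled by entropy and then coloured using two further samples of the random subgraph.

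\vspace{0.1in}\noindent\textbf{Key words:} Random Subgraphs; Chromatic Number; Anomalies; Maximum Average Degree; Lower Tails.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 05C80, 05C15.
\end{abstract}

\section{Introduction}\label{sec_intro}
Suppose that a collection of objects must be split into batches so that conflicting objects lie in different batches. The least number of batches is the chromatic number \(k=\chi(G)\) of the conflict graph \(G\). If each conflict is active only with probability \(p\), independently of the others, then we need to colour a random subgraph \(G_p\) instead. How much smaller than \(k\) can \(\chi(G_p)\) be?

For the complete graph and fixed \(p\), the order of \(\chi(G_p)\) is \(k/\log k\)~\cite{boll}. Bukh asked whether \(\EE\chi(G_{1/2})=\Omega(k/\log k)\) for every \(G\) (see~\cite[Problem 1.1]{bkn}). Mohar and Wu~\cite{mw} proved the analogue for the fractional chromatic number. Other bounds involve further parameters of \(G\). An argument of Alon, Krivelevich and Sudakov~\cite{aks} gives \(\chi(G_p)\ge pk/(2\log n)\) with high probability when \(G\) has \(n\) vertices, Shinkar~\cite{shinkar} treats graphs with small independence number, and~\cite{bdlrt} gives a spectral bound.

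Much less is known in terms of \(k\) and \(p\) alone. Splitting the edges at random into \(r\) parts and taking the product of \(r\) colourings gives \(\EE\chi(G_{1/r})\ge k^{1/r}\), and hence
\begin{equation}\label{old_bound}
\EE\chi(G_p)\ge k^{1/\lceil 1/p\rceil}.
\end{equation}
The exponent falls from \(1/2\) to \(1/3\) as soon as \(p<1/2\), and it tends to zero with \(p\). The first open problem in the concluding section of Bukh, Krivelevich and Narayanan~\cite{bkn} is to prove any lower bound for \(\EE\chi(G_{0.499})\) that is asymptotically better than \(k^{1/3}\).

The lower tail has been studied at \(p=1/2\), where
\begin{equation}\label{old_tail}
\PP(\chi(G_{1/2})\le d)\le
\begin{cases}
\exp\left(-\Omega\left(k(k-d^3)/d^3\right)\right), & d\le k^{1/3},\\
\exp\left(-\Omega(k/d)\right), & k^{1/3}\le d\le \sqrt{k}/2.
\end{cases}
\end{equation}
The first estimate is from~\cite{shinkar} and the second from~\cite{bkn}. For comparison, the exponent for the complete graph has order \(k^2/d\).

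In this paper we prove that \(\EE\chi(G_p)=\Omega(\sqrt k)\) for every fixed \(p\), which settles the problem from~\cite{bkn}. We also obtain the optimal exponent in~(\ref{old_tail}) for all \(d\) up to a constant multiple of \(\sqrt k\). Both results allow \(p\) to tend to zero, and neither depends on the size or the degrees of \(G\).

Our problem arises naturally in the setting of Ganesan~\cite{ganesan}, who studies batch decompositions of datasets whose similar pairs are linked at random. He separates the main data points from a small set of anomalies of high degree, and bounds the number of batches through the maximum average degree. We apply a similar separation to the graph of edges of \(G\) that are monochromatic in a colouring of \(G_p\). Here the anomalies are not given in advance, and their degrees may be arbitrarily large compared with \(k\). Most of our work goes into choosing them and colouring them.

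Section~\ref{sec_main} states the square root bound (Theorem~\ref{thm_one}) and the tail estimate (Theorem~\ref{thm_two}), each with a corollary. Sections~\ref{sec_pf_one} and~\ref{sec_pf_two} contain the respective proofs. Table~\ref{tab_not} lists the recurring symbols.

\begin{table}[h!]
\centering
\caption{Notation.}\label{tab_not}
\begin{tabular}{l|l}
\textbf{Symbol} & \textbf{Meaning}\\ \hline
\(G=(V,E)\), \(k\) & host graph and its chromatic number\\
\(G_p\), \(G_q\) & random subgraphs with edge probabilities \(p\), \(q\)\\
\(d\) & number of colours available for the random subgraph\\
\(M\), \(e_M(U)\) & graph of monochromatic edges, and its number of edges inside \(U\)\\
\(x_v\), \(x(U)\) & load of a vertex \(v\), and total load of \(U\)\\
\(B\) & set of anomalies
\end{tabular}
\end{table}

\section{Main Results}\label{sec_main}
Let \(G=(V,E)\) be a finite simple graph with chromatic number \(k\ge1\). We identify a spanning subgraph of \(G\) with its edge set. The random subgraph \(G_p\) contains each element of \(E\) independently with probability \(p\). All logarithms are natural, and an \emph{absolute} constant depends on none of \(G\), \(p\) and \(d\). Since \(\chi(G_p)\) is stochastically increasing in \(p\), we state the results for \(p\le 1/2\).

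\begin{theorem}\label{thm_one}
There is an absolute constant \(c>0\) such that, for every graph \(G\) with chromatic number \(k\) and every \(0<p\le 1/2\),
\begin{equation}\label{main_bound}
\EE\chi(G_p)\ge c\sqrt{\frac{pk}{\log(1/p)}}.
\end{equation}
\end{theorem}
So lowering a fixed \(p\) changes only the multiplicative constant in the bound, and not the exponent.

\medskip\noindent
\underline{\emph{Remark 1}}: Theorem~\ref{thm_one} does not settle Bukh's question about \(k/\log k\). At \(p=1/2\) it has the same order as~(\ref{old_bound}), and for every fixed \(p<1/2\) it is larger by a power of \(k\).

\medskip\noindent
\underline{\emph{Remark 2}}: The natural interpolation of~(\ref{old_bound}) would be \(\EE\chi(G_p)\ge k^p\). Theorem~\ref{thm_one} implies this for each fixed \(p<1/2\) and all large \(k\).

\medskip
We illustrate the theorem in the setting of~\cite{ganesan}. Consider a fixed dataset with an arbitrary symmetric similarity relation. Let \(\tau\) be the least number of batches needed to separate all similar pairs. Link pairs of data points independently at random, and let \(\tau_{SD}\) be the least number of batches needed to separate all pairs that are both similar and linked.

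\begin{corollary}\label{cor_one}
\((a)\) For every fixed \(0<p<1\) there is \(c_p>0\) such that \(\EE\chi(G_p)\ge c_p\sqrt{\chi(G)}\) for all graphs \(G\). In particular, this holds at \(p=0.499\).\\
\((b)\) If every linkage probability is at least \(p\), where \(0<p\le1/2\), then \(\EE\tau_{SD}\ge c\sqrt{p\tau/\log(1/p)}\), whatever the size of the dataset.
\end{corollary}

\subsection*{\em Lower Tails}
Below the bound~(\ref{main_bound}), no graph is much more likely than the complete graph to have a \(d\)-colourable random subgraph, on the logarithmic scale.

\begin{theorem}\label{thm_two}
There is an absolute constant \(c>0\) such that the following holds. Let \(0<p\le1/2\), and let \(k\) and \(d\) be positive integers with
\begin{equation}\label{d_range}
d\le c\sqrt{\frac{pk}{\log(1/p)}}.
\end{equation}
\((a)\) Every graph \(G\) with chromatic number \(k\) satisfies
\[\PP\left(\chi(G_p)\le d\right)\le\exp\left(-\frac{cpk^2}{d}\right).\]
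\((b)\) Conversely, for \(G=K_k\) this probability is at least \(\exp(-pk^2/d)\).
\end{theorem}
For example, at \(p=1/2\) and \(d\) of order \(k^{1/3}\), the exponent given by~(\ref{old_tail}) has order at most \(k\), while the correct order is \(k^{5/3}\). When \(d\) is a small multiple of \(\sqrt k\), the exponent improves from order \(k^{1/2}\) to order \(k^{3/2}\).

The bound~(\ref{old_bound}) tends to infinity only when \(p\log k\to\infty\). Theorem~\ref{thm_two} locates the critical edge probability up to a logarithmic factor.

\begin{corollary}\label{cor_two}
Let \(k\to\infty\) and \(p=p(k)\le1/2\). If \(pk/\log k\to\infty\), then \(\chi(G_p)\to\infty\) in probability for every sequence of graphs \(G\) with \(\chi(G)=k\). If \(pk\to0\) and \(G=K_k\), then \(\chi(G_p)\le2\) with probability \(1-o(1)\).
\end{corollary}

\section{Proof of Theorem~\ref{thm_one} and Corollary~\ref{cor_one}}\label{sec_pf_one}
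Suppose that the random subgraph is \(d\)-colourable with probability at least \(1/2\). Colour one sample, and let \(M\) consist of the edges of \(G\) that are monochromatic. We aim to colour \(M\) with about \(d\) colours, up to a factor depending on the edge probability. The product of the two colourings is then proper on \(G\).

The argument has four lemmas. Lemmas~\ref{lem_ent} and~\ref{lem_load} distribute the edges of \(M\) among its vertices so that large loads are rare in a strong sense. Lemma~\ref{lem_cover} gives a criterion for finding two \(d\)-colourable subgraphs such that each of a given family of stars lies wholly in one of them. Lemma~\ref{lem_comb} combines these facts.

We write \(\Ent\) for Shannon entropy, \(I(\cdot\,;\cdot)\) for mutual information and \(D(\cdot\|\cdot)\) for relative entropy. Their standard properties can be found in~\cite{ct}.

\begin{lemma}\label{lem_ent}
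Let \(M\) be a random variable with finitely many values, and let \(S\) be a random subset of \(V\) on the same probability space. Put \(y_v:=\PP(v\in S\mid M)\) and \(Y_j:=\{v:y_v>2^{-j}\}\) for \(j\ge0\). Then
\begin{equation}\label{ent_bound}
\sum_{j\ge1}2^{-j}\Ent(Y_j)\le 4I(M;S)+12\,\EE|S|.
\end{equation}
\end{lemma}
The constants do not depend on the number of scales occupied by the \(y_v\). This is why our results do not depend on \(|V|\).

\medskip
\emph{Proof of Lemma~\ref{lem_ent}}: Each \(Y_j\) is a function of \(M\), and \(\emptyset=Y_0\subseteq Y_1\subseteq\cdots\). Expose the bits \(\ind(v\in Y_j)\), \(j\ge1\), one at a time, in increasing order of \(j\) and in a fixed order of \(V\) for each \(j\).

Fix a bit \(\xi=\ind(v\in Y_j)\) and a value \(\omega\) of the earlier bits that has positive probability. Put \(J:=I(\xi;S\mid\omega)\). If \(v\in Y_{j-1}\) under \(\omega\), then \(\xi\) is determined and \(\Ent(\xi\mid\omega)=0\). Otherwise we claim that
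\begin{equation}\label{one_bit}
2^{-j}\Ent(\xi\mid\omega)\le 2J+2\,\EE(y_v\xi\mid\omega)+2^j\,\EE(y_v^2\mid\omega).
\end{equation}

To prove this, let \(m:=\PP(\xi=1\mid\omega)\). We may assume that \(m>0\). Set
\[z:=\PP(v\in S\mid\omega)=\EE(y_v\mid\omega),\qquad u:=\PP(v\in S\mid\xi=1,\omega)=\EE(y_v\mid\xi=1,\omega).\]
Then \(u>2^{-j}\) and \(z\ge mu>0\). Replacing \(S\) by the single bit \(\ind(v\in S)\) can only reduce the mutual information. Keeping only the contribution of \(\xi=1\), we get
\begin{equation}\label{j_low}
J\ge m\left(u\log\frac uz+(1-u)\log\frac{1-u}{1-z}\right)\ge mu\log\frac uz-mu,
\end{equation}
where we used \((1-u)\log(1-u)\ge-u\). On the other hand, the inequality \(\log w\le w-1\) gives
\[\Ent(\xi\mid\omega)\le m\log\frac1m+m=2m\log\frac uz+m\log\frac{z^2}{mu^2}+m\le 2m\log\frac uz+\frac{z^2}{u^2}.\]
Multiplying by \(u\) and using~(\ref{j_low}), we obtain
\[u\Ent(\xi\mid\omega)\le 2J+2mu+\frac{z^2}{u}.\]
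Now~(\ref{one_bit}) follows from \(u>2^{-j}\), \(mu=\EE(y_v\xi\mid\omega)\) and \(z^2\le\EE(y_v^2\mid\omega)\).

We average~(\ref{one_bit}) over the histories \(\omega\) with \(v\notin Y_{j-1}\), and sum over \(j\) and \(v\). By the chain rule, and since all the bits are functions of \(M\), the first terms contribute at most \(2I(M;S)\). The second terms contribute
\[2\sum_v\sum_{j\ge1}\EE\left(y_v\ind(v\in Y_j\setminus Y_{j-1})\right)=2\sum_v\EE y_v=2\,\EE|S|.\]
The third terms contribute
\[\sum_v\EE\Big(y_v^2\sum_{j\ge1}2^j\ind(y_v\le2^{1-j})\Big)\le4\sum_v\EE y_v=4\,\EE|S|,\]
where terms with \(y_v=0\) vanish. Hence
\[\sum_{i\ge1}2^{-i}\Ent(Y_i\mid Y_1,\ldots,Y_{i-1})\le 2I(M;S)+6\,\EE|S|.\]
Finally, \(\Ent(Y_j)\le\sum_{i\le j}\Ent(Y_i\mid Y_1,\ldots,Y_{i-1})\) and \(\sum_{j\ge i}2^{-j}=2\cdot2^{-i}\). This proves~(\ref{ent_bound}).~\qed

Let \(M\) now be a graph on \(V\). Give each edge of \(M\) unit mass and divide that mass in any proportion between its two endvertices. If \(x_v\) is the total mass received by \(v\), we call \(x=(x_v)_{v\in V}\) a \emph{load} of \(M\), and we write \(x(U):=\sum_{v\in U}x_v\). Every load satisfies
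\begin{equation}\label{load_dom}
x(U)\ge e_M(U)\quad\text{for all }U\subseteq V.
\end{equation}
Thus a load is a vertex-by-vertex version of a bound on the maximum average degree.

\begin{lemma}\label{lem_load}
Let \(q,a>0\), and let \(M\) be a random graph on \(V\) such that
\begin{equation}\label{mgf}
\EE\exp\left(q\,e_M(U)\right)\le e^{a|U|}\quad\text{for all }U\subseteq V.
\end{equation}
Put \(b:=a/2+3\). For every probability distribution \(\lambda\) on the subsets of \(V\), there are a realization of \(M\) of positive probability and a load \(x\) of that realization such that
\begin{equation}\label{load_bound}
\sum_{S\subseteq V}\lambda(S)\exp\left(\frac q4x(S)-b|S|\right)\le1.
\end{equation}
\end{lemma}
Level sets of a fixed vertex weighting are used in the fractional result of~\cite{mw}. In our proof the weighting depends on \(M\), and we pay for this dependence with entropy, in the spirit of chaining mutual information~\cite{aav}.

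\medskip
\emph{Proof of Lemma~\ref{lem_load}}: Let \(F(M)\) be the minimum, over the loads \(x\) of \(M\), of the logarithm of the left side of~(\ref{load_bound}). It suffices to prove that \(\EE F(M)\le0\).

For a distribution \(\pi\) on the support of \(\lambda\), let \(y_v(\pi)\) be the \(\pi\)-probability that the set contains \(v\). The Gibbs variational formula gives
\[F(M)=\min_x\max_\pi\left\{\sum_v\left(\frac q4x_v-b\right)y_v(\pi)-D(\pi\|\lambda)\right\}.\]
Both variables range over compact convex sets. The expression is continuous, affine in \(x\) and concave in \(\pi\), so the minimax theorem~\cite{sion} allows us to exchange the minimum and the maximum. For fixed \(\pi\), the best load sends each edge to an endvertex with the smaller value of \(y\). Therefore
\begin{equation}\label{dual}
F(M)=\max_\pi\left\{\frac q4\sum_{uv\in M}\min(y_u(\pi),y_v(\pi))-b\sum_vy_v(\pi)-D(\pi\|\lambda)\right\}.
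\end{equation}

Choose a maximizer \(\pi_M\) for each realization. Given \(M\), sample \(S\) from \(\pi_M\). Then \(y_v:=y_v(\pi_M)\) equals \(\PP(v\in S\mid M)\), and we define \(Y_j\) as in Lemma~\ref{lem_ent}. If \(\bar\pi\) is the unconditional law of \(S\), then
\begin{equation}\label{kl_mi}
\EE D(\pi_M\|\lambda)=I(M;S)+D(\bar\pi\|\lambda)\ge I(M;S).
\end{equation}

Let \(\nu_j\) be the law of \(Y_j\). By~(\ref{mgf}),
\[\EE\left(\nu_j(Y_j)\,e^{q\,e_M(Y_j)-a|Y_j|}\right)\le\sum_{U\subseteq V}\nu_j(U)\,\EE e^{q\,e_M(U)-a|U|}\le1.\]
Taking logarithms and applying Jensen's inequality, we get
\begin{equation}\label{select}
q\,\EE e_M(Y_j)\le a\,\EE|Y_j|+\Ent(Y_j).
\end{equation}
Every \(z\in[0,1]\) satisfies \(z\le\sum_{j\ge1}2^{-j}\ind(z>2^{-j})\le2z\). Combining this with~(\ref{select}) and Lemma~\ref{lem_ent} gives
\begin{align*}
q\,\EE\sum_{uv\in M}\min(y_u,y_v)&\le\sum_{j\ge1}2^{-j}q\,\EE e_M(Y_j)\\
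&\le2a\,\EE|S|+\sum_{j\ge1}2^{-j}\Ent(Y_j)\\
&\le4b\,\EE|S|+4I(M;S).
\end{align*}
Substituting this and~(\ref{kl_mi}) into~(\ref{dual}) yields \(\EE F(M)\le0\).~\qed

For the next lemma, fix \(0<q<1\). The functions
\[\phi_A(H):=\prod_{e\in A}\frac{\ind(e\in H)-q}{\sqrt{q(1-q)}},\qquad A\subseteq E,\]
form an orthonormal basis for the functions of \(H\subseteq E\) under the law of \(G_q\). We write \(\hat f(A):=\EE\left(f(G_q)\phi_A(G_q)\right)\).

\begin{lemma}\label{lem_cover}
Let \(\mathcal D\) be a family of subsets of \(E\) with indicator function \(f\), and let \((E_v)_{v\in B}\) be finitely many pairwise disjoint subsets of \(E\). Suppose that
\begin{equation}\label{cover_cond}
\sum_{\emptyset\ne A\subseteq\bigcup_vE_v}\hat f(A)^2\prod_{v:\,A\cap E_v\ne\emptyset}q^{-|E_v|}<\hat f(\emptyset)^2.
\end{equation}
Then there are \(H_1,H_2\in\mathcal D\) such that, for every \(v\in B\), either \(E_v\subseteq H_1\) or \(E_v\subseteq H_2\).
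\end{lemma}
The proof uses a signed product kernel, as in Friedgut's treatment of intersecting families~\cite{friedgut}. For blocks \(E_v\) of size one, we recall this argument from a recent preprint of C.~Li on a fractional form of Talagrand's discrete convexity problem~\cite{tal_small}; this attribution is from memory, and we use no result of that preprint. We need whole blocks, because they lead to a partition of the \emph{vertices} between \(H_1\) and \(H_2\). The two numbers of colours are then added rather than multiplied.

\medskip
\emph{Proof of Lemma~\ref{lem_cover}}: Define
\[g_v(H):=1-q^{-|E_v|}\ind(E_v\subseteq H),\qquad g_W:=\prod_{v\in W}g_v\quad(W\subseteq B).\]
Under the law of \(G_q\), the \(g_v\) are independent, with mean zero and second moment \(q^{-|E_v|}-1\). Moreover \(g_v(H)=1\) whenever \(E_v\not\subseteq H\).

Suppose that the conclusion fails. Then, for all \(H_1,H_2\subseteq E\),
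\[f(H_1)f(H_2)\prod_{v\in B}\left(1-g_v(H_1)g_v(H_2)\right)=0.\]
Expand the product, and average over independent copies \(H_1,H_2\) of \(G_q\). This gives \(\sum_{W\subseteq B}(-1)^{|W|}(\EE fg_W)^2=0\), and so
\begin{equation}\label{signed}
\hat f(\emptyset)^2\le\sum_{W\ne\emptyset}(\EE fg_W)^2.
\end{equation}

Let \(\mathcal F_W\) be the family of sets \(A\subseteq\bigcup_{v\in W}E_v\) that meet \(E_v\) for every \(v\in W\). Each \(g_v\) has mean zero and depends only on the edges in \(E_v\). Hence \(g_W\) lies in the span of \(\{\phi_A:A\in\mathcal F_W\}\), and the Cauchy--Schwarz inequality gives
\[(\EE fg_W)^2\le\EE g_W^2\sum_{A\in\mathcal F_W}\hat f(A)^2\le\prod_{v\in W}q^{-|E_v|}\sum_{A\in\mathcal F_W}\hat f(A)^2.\]
The families \(\mathcal F_W\) with \(W\ne\emptyset\) partition the nonempty subsets of \(\bigcup_vE_v\). Summing over \(W\), we see that~(\ref{signed}) contradicts~(\ref{cover_cond}).~\qed

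We now colour \(G\). The parameter \(r\) below is zero in the proof of Theorem~\ref{thm_one}; the general case is needed in Section~\ref{sec_pf_two}.

\begin{lemma}\label{lem_comb}
There is an absolute constant \(C_1\) with the following property. Let \(0<q\le1/2\) and \(r\ge0\), and let \(d\ge1\) be an integer. Suppose that, with probability at least \(1/2\), the graph \(G_q\) can be made \(d\)-colourable by deleting at most \(r\) vertices. Then there is a set \(Z\subseteq V\) with \(|Z|\le3r\) and
\[\chi(G-Z)\le\frac{C_1d^2\log(1/q)}{q}.\]
\end{lemma}

\emph{Proof of Lemma~\ref{lem_comb}}: Let \(\mathcal D\) be the family of subgraphs \(H\subseteq E\) that become \(d\)-colourable after deleting at most \(r\) vertices. For each \(H\in\mathcal D\), fix such a set \(Z_H\) of deleted vertices and a proper \(d\)-colouring \(\sigma_H\) of \(H-Z_H\). Let \(M_H\) be the graph on \(V\) formed by the edges of \(G-Z_H\) that are monochromatic under \(\sigma_H\). Note that \(M_H\cap H=\emptyset\).

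Let \(f\) be the indicator of \(\mathcal D\), and put \(\mu:=\hat f(\emptyset)\ge1/2\). Write \(V(A)\) for the set of endvertices of the edges in \(A\). By Parseval's identity,
\begin{equation}\label{lambda_def}
\lambda(S):=\frac1\mu\sum_{A\subseteq E:\,V(A)=S}\hat f(A)^2
\end{equation}
is a probability distribution on the subsets of \(V\).

\medskip\noindent
\underline{\emph{Step 1 (The first colouring)}}: Let \(H\) have the law of \(G_q\) conditioned on \(\mathcal D\), and fix a nonempty \(U\subseteq V\). The graph \(M_H[U]\) is determined by recording, for each vertex of \(U\), either its colour or the fact that it was deleted. So it has at most \((d+1)^{|U|}\) possible values. A value with \(m\) edges can occur only if all those edges are absent from \(H\), which has probability at most \((1-q)^m/\mu\le2e^{-qm}\). Consequently
\[\EE\exp\left(q\,e_{M_H}(U)\right)\le2(d+1)^{|U|}\le(4d)^{|U|}.\]
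Thus~(\ref{mgf}) holds with \(a=\log(4d)\), the case \(U=\emptyset\) being trivial. Lemma~\ref{lem_load} provides \(H_0\in\mathcal D\) and a load \(x\) of \(M:=M_{H_0}\) that satisfies~(\ref{load_bound}) for the distribution~(\ref{lambda_def}), with \(b=\frac12\log(4d)+3\).

By~(\ref{load_dom}), every nonempty \(U\subseteq V\) contains a vertex \(v\) whose degree in \(M[U]\) is at most \(2x_v\). Starting from \(U=V\), repeatedly remove such a vertex and place it last among those remaining. We obtain an order of \(V\) in which each vertex \(v\) has at most \(2x_v\) earlier neighbours in \(M\).

Define the set of \emph{anomalies} by
\[B:=\{v\in V: qx_v>8(b+1)\}.\]
The vertices of \(Z_{H_0}\) have load zero, so they are not in \(B\). The vertices outside \(B\cup Z_{H_0}\) are the \emph{main points}.

\medskip\noindent
\underline{\emph{Step 2 (Main points)}}: Each main point has at most \(16(b+1)/q\) earlier neighbours in \(M\). Colour \(M\) greedily on the main points, and take the product with \(\sigma_{H_0}\). This properly colours the subgraph of \(G\) induced by the main points, and the number of colours is at most
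\begin{equation}\label{main_cost}
d\left(\frac{16(b+1)}{q}+1\right).
\end{equation}

\medskip\noindent
\underline{\emph{Step 3 (Anomalies)}}: Each \(v\in B\) satisfies \(qx_v/4-b\ge qx_v/8+1\). Hence~(\ref{load_bound}) implies
\begin{equation}\label{anom_rare}
\sum_{\emptyset\ne S\subseteq B}\lambda(S)\exp\left(\frac q8x(S)\right)\le\frac1e.
\end{equation}

Put \(t:=\lceil16\log(1/q)/q\rceil\). Go through \(B\) in the order from Step 1, and put each vertex into whichever of \(t\) groups contains the fewest of its earlier \(M\)-neighbours. For \(v\in B\), let \(E_v\) be the set of edges of \(M\) that join \(v\) to earlier vertices of its own group. The sets \(E_v\) are pairwise disjoint, and \(|E_v|\le2x_v/t\). Therefore
\[q^{-|E_v|}\le\exp\left(\frac q8x_v\right).\]

Let \(A\) be a nonempty subset of \(\bigcup_vE_v\). Then \(\emptyset\ne V(A)\subseteq B\), and each \(v\) with \(A\cap E_v\ne\emptyset\) belongs to \(V(A)\). By~(\ref{lambda_def}) and~(\ref{anom_rare}), the left side of~(\ref{cover_cond}) is thus at most
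\[\mu\sum_{\emptyset\ne S\subseteq B}\lambda(S)\exp\left(\frac q8x(S)\right)\le\frac\mu e<\mu^2.\]
Lemma~\ref{lem_cover} now gives \(H_1,H_2\in\mathcal D\) and a partition \(B=B_1\cup B_2\) such that \(E_v\subseteq H_i\) for all \(v\in B_i\).

Give each \(v\in B_i\setminus Z_{H_i}\) the colour
\[\left(i,\ \sigma_{H_0}(v),\ \text{the group of }v,\ \sigma_{H_i}(v)\right).\]
Suppose that two such vertices \(u,v\) are adjacent in \(G\) and agree in the first three coordinates, with \(u\) earlier than \(v\). Then \(uv\in M\), and hence \(uv\in E_v\subseteq H_i\). Since neither vertex is in \(Z_{H_i}\), their fourth coordinates differ. So this colouring is proper, and it uses at most \(2d^2t\) colours.

Set \(Z:=Z_{H_0}\cup Z_{H_1}\cup Z_{H_2}\), and use disjoint palettes in Steps 2 and 3. By~(\ref{main_cost}),
\[\chi(G-Z)\le d\left(\frac{8\log(4d)+64}{q}+1\right)+2d^2t\le\frac{C_1d^2\log(1/q)}{q}\]
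for an absolute constant \(C_1\).~\qed

\emph{Proof of Theorem~\ref{thm_one}}: Let \(d\) be the least integer with \(\PP(\chi(G_p)\le d)\ge1/2\). Lemma~\ref{lem_comb} with \(q=p\) and \(r=0\) gives \(k\le C_1d^2\log(1/p)/p\). By the minimality of \(d\), we have \(\PP(\chi(G_p)\ge d)>1/2\). Hence \(\EE\chi(G_p)\ge d/2\), and~(\ref{main_bound}) follows with \(c=1/(2\sqrt{C_1})\).~\qed

\emph{Proof of Corollary~\ref{cor_one}}: For \((a)\), apply Theorem~\ref{thm_one} with edge probability \(\min(p,1/2)\) and use monotonicity. For \((b)\), let \(G\) be the graph of similar pairs, so that \(\chi(G)=\tau\). The graph of pairs that are both similar and linked can be coupled to contain \(G_p\), and its chromatic number is \(\tau_{SD}\).~\qed

\section{Proof of Theorem~\ref{thm_two} and Corollary~\ref{cor_two}}\label{sec_pf_two}
Throughout this section, \(0<p\le1/2\) and \(X\ge0\) is defined by
\begin{equation}\label{x_def}
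\PP(\chi(G_p)\le d)=e^{-X}.
\end{equation}
The value \(X\) is finite because \(G_p\) may have no edges. We first show that \(G_{p/2}\) is likely to become \(d\)-colourable after \(O(X+1)\) deletions. Lemma~\ref{lem_comb} then colours all but \(O(X+1)\) vertices of \(G\), and a union bound handles the remaining set.

The first lemma is a case of Talagrand's inequality for the two-point space~\cite[Section 2.3]{tal}. We include its short proof. For a nonempty family \(\mathcal A\) of subsets of \(E\), put \(\delta(H,\mathcal A):=\min_{H'\in\mathcal A}|H\setminus H'|\).

\begin{lemma}\label{lem_sprinkle}
If \(\mathcal A\) is nonempty and closed under taking subsets, then
\[\PP(G_p\in\mathcal A)\cdot\EE\,2^{\delta(G_{p/2},\mathcal A)}\le1.\]
\end{lemma}

\emph{Proof of Lemma~\ref{lem_sprinkle}}: Put \(q=p/2\). We use induction on \(|E|\), the case \(E=\emptyset\) being clear. Fix \(e\in E\) and define
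\[\mathcal A_0:=\{H\subseteq E\setminus\{e\}:H\in\mathcal A\},\qquad\mathcal A_1:=\{H\subseteq E\setminus\{e\}:H\cup\{e\}\in\mathcal A\}.\]
Since \(\mathcal A_1\subseteq\mathcal A_0\), their probabilities at edge probability \(p\) can be written as \(\alpha>0\) for \(\mathcal A_0\) and \(u\alpha\) for \(\mathcal A_1\), with \(0\le u\le1\). Then \(\PP(G_p\in\mathcal A)=\alpha(1-p(1-u))\).

For \(H\subseteq E\setminus\{e\}\), we have
\[\delta(H,\mathcal A)\le\delta(H,\mathcal A_0),\qquad\delta(H\cup\{e\},\mathcal A)\le\min\left(1+\delta(H,\mathcal A_0),\ \delta(H,\mathcal A_1)\right),\]
where the last term is omitted if \(\mathcal A_1\) is empty. By induction, the product in the lemma is at most
\[\left(1-p(1-u)\right)\left(1-q+q\min(2,1/u)\right).\]
If \(u\le1/2\), this is at most \((1-q)(1+q)\le1\). If \(u>1/2\), then \(q/u\le p\), and it is at most \((1-p(1-u))(1+p(1-u))\le1\).~\qed

The second lemma adapts the union bound of~\cite{aks} to an event of small probability.

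\begin{lemma}\label{lem_small}
Let \(X\) be as in~(\ref{x_def}). Every set \(Z\subseteq V\) of size \(N\ge1\) satisfies
\[\chi(G[Z])\le\frac{4d\log(dN)}{p}+2d+2\sqrt{\frac{d(X+1)}{p}}.\]
\end{lemma}

\emph{Proof of Lemma~\ref{lem_small}}: Call a \(d\)-colouring of a set \(U\subseteq Z\) \emph{heavy} if it makes more than \((|U|\log(dN)+X+1)/p\) edges of \(G[U]\) monochromatic. The probability that some heavy colouring of some \(U\) is proper on \(G_p[U]\) is at most
\[\sum_{U\subseteq Z}d^{|U|}(dN)^{-|U|}e^{-X-1}=\left(1+\frac1N\right)^Ne^{-X-1}<e^{-X}.\]
Comparing with~(\ref{x_def}), we find a \(d\)-colouring of \(Z\) with no heavy restriction. Let \(M\) be its graph of monochromatic edges in \(G[Z]\).

Put \(s:=4\log(dN)/p\). Repeatedly delete vertices of degree less than \(s\) from \(M\), and let \(U\) be the set that remains. Greedy colouring in the reverse order of deletion colours \(M[Z\setminus U]\) with at most \(s+1\) colours. Hence \(\chi(G[Z\setminus U])\le d(s+1)\).

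We have \(e_M(U)\ge s|U|/2\), and the restriction to \(U\) is not heavy. Thus
\[p\,e_M(U)\le|U|\log(dN)+X+1\le\frac p2e_M(U)+X+1,\]
which gives \(e_M(U)\le2(X+1)/p\). A graph with \(m\) edges has chromatic number at most \(1+\sqrt{2m}\). Applying this to each of the \(d\) colour classes in \(U\), and then using the Cauchy--Schwarz inequality, we get
\[\chi(G[U])\le d+\sqrt{2d\,e_M(U)}\le d+2\sqrt{\frac{d(X+1)}{p}}.\]
Adding the bounds for \(Z\setminus U\) and \(U\) proves the lemma.~\qed

\emph{Proof of Theorem~\ref{thm_two}}: We begin with \((a)\). Let \(\mathcal A\) be the family of \(d\)-colourable subgraphs of \(G\), and put \(r:=2X+1\). Lemma~\ref{lem_sprinkle} and Markov's inequality give
\[\PP\left(\delta(G_{p/2},\mathcal A)>r\right)\le e^X2^{-r}\le\frac12.\]
If \(\delta(H,\mathcal A)\le r\), then deleting one endvertex from each of at most \(r\) edges makes \(H\) \(d\)-colourable. So Lemma~\ref{lem_comb} applies with \(q=p/2\). It gives a set \(Z\) with \(|Z|\le6(X+1)\) and
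\begin{equation}\label{bulk}
\chi(G-Z)\le\frac{4C_1d^2\log(1/p)}{p}.
\end{equation}

Write \(w:=d/p\). If \(Z\) is nonempty, the inequality \(\log z\le\sqrt z\) gives
\[w\log(d|Z|)\le w\log(6dw)+w\log\frac{X+1}{w}\le w\log(6dw)+\sqrt{w(X+1)}.\]
Also \(\log(6dw)=O(d\log(1/p))\) and \(\sqrt{w(X+1)}\le\sqrt{wX}+w\). Since \(k\le\chi(G-Z)+\chi(G[Z])\), Lemma~\ref{lem_small} and~(\ref{bulk}) now yield
\begin{equation}\label{master}
k\le C_2\left(\frac{d^2\log(1/p)}{p}+\sqrt{\frac{dX}{p}}\right)
\end{equation}
for an absolute constant \(C_2\ge1\). Take \(c:=1/(4C_2^2)\). Under~(\ref{d_range}), the first term contributes at most \(k/2\) to the right side of~(\ref{master}). The second must therefore contribute at least \(k/2\), which means that \(X\ge cpk^2/d\). This proves \((a)\).

For \((b)\), fix a partition of the vertices of \(K_k\) into \(d\) parts, each of size at most \(\lceil k/d\rceil\). The parts contain at most \(k(\lceil k/d\rceil-1)/2\le k^2/(2d)\) edges in total. If all these edges are absent, the random subgraph is \(d\)-colourable. Since \(1-p\ge e^{-2p}\), this happens with probability at least \(\exp(-pk^2/d)\).~\qed

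\emph{Proof of Corollary~\ref{cor_two}}: If \(pk/\log k\to\infty\), then \(\log(1/p)\le\log k\) for large \(k\). So every fixed \(d\) eventually satisfies~(\ref{d_range}), and Theorem~\ref{thm_two}\((a)\) gives \(\PP(\chi(G_p)\le d)\to0\). If \(pk\to0\) and \(G=K_k\), then the expected number of cycles in \(G_p\) is at most \(\sum_{i\ge3}(pk)^i=o(1)\). Hence \(G_p\) is a forest with probability \(1-o(1)\).~\qed

\end{document}
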